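# Minimax density estimation for linear processes and autoregressions in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y=\sum_k a_k\varepsilon_k$ be a $d$-dimensional random vector with known coefficients and i.i.d. centered innovations. The unknown innovation density $f$ has bounded support and bounded Fisher information and is comparable to a unimodal function. We determine the minimax $L_1$-risk for estimating the density of $Y$ from $n$ observations from $f$, up to constants that depend neither on the coefficients nor on $d$. It is $\min\{1,(D_n/n)^{1/2}\}$ with $D_n=\sum_k p_k\min\{(1-p_k)^{-1/2},n^{1/3}\}$, where $p_k$ is the leverage of $a_k$. One plug-in kernel estimator attains this rate for all coefficients, and loses at most a factor $(\log n)^2$ under exponential tails. For the same bounded innovations we obtain the local minimax rate for the stationary density of an AR(1) process with unknown parameter, uniformly over $(-1,1)$. We also obtain it for network autoregressions with known weights and a parameter bounded away from $\pm1$. The main tool is a dimension-free bound on the Hellinger distance between linear images of product measures.

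**MSC2020 subject classifications:** Primary 62G07, 62C20; secondary 62M10, 60E15.

**Keywords and phrases:** Convolution estimator, leverage, Fisher information, Hellinger distance, network autoregression.

## 1. Introduction

Let $X_0,\dots,X_n$ be a stretch of the stationary autoregression
$$X_t=\varrho X_{t-1}+\varepsilon_t,\qquad t\in\mathbb Z,$$
whose innovations are i.i.d. with mean zero, finite variance and unknown density $f$. Schick and Wefelmeyer [17] estimate the stationary density by inserting estimators of $\varrho$ and $f$ into the series $\sum_k\varrho^k\varepsilon_{-k}$. For fixed $0<|\varrho|<1$ and $f$ with finite Fisher information they prove root-$n$ consistency in $L_1$ and asymptotic efficiency. The value $\varrho=0$ must be left out, because the stationary density is then $f$ itself.

Parametric rates for densities of functions of several independent variables go back to Frees [6]; a general theory is in [7]. For moving averages and linear processes see [12, 14, 15, 16], and for nonlinear and conditionally heteroscedastic models see [9, 5, 18]. These are limit theorems for a fixed model of fixed dimension. They leave open which property of the coefficients determines the attainable accuracy, how the parametric rate turns into a nonparametric one, and whether the gain survives in high dimension.

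We answer these questions for a class of bounded innovations described in Section 2. Let $A=(a_k)$ be a matrix with $d$ rows and finitely or countably many columns. Throughout, $\sum_k|a_k|^2$ is finite and $\Sigma=AA^\top$ is invertible. For i.i.d. variables $\varepsilon_k$ with density $f$ and finite variance, write $g_{A,f}$ for the density of
$$Y=\sum_k a_k(\varepsilon_k-E\varepsilon_k).$$
Marginal and joint densities of linear processes and linear random fields have this form. Let $P=A^\top\Sigma^{-1}A$ be the projection onto the row space of $A$. Its diagonal entry $p_k=P_{kk}$ is the *leverage* of $a_k$. It equals the squared multiple correlation between $\varepsilon_k$ and $Y$, and
$$\sum_kp_k=d,\qquad \sum_{l\ne k}P_{kl}^2=p_k(1-p_k).\tag{1.1}$$
We show that the minimax $L_1$-risk for estimating $g_{A,f}$ from $n$ observations from $f$ has the order
$$\psi_n(A)=\min\Big\{1,\Big(\frac{D_n(A)}{n}\Big)^{1/2}\Big\},\qquad D_n(A)=\sum_kp_k\min\Big\{\frac1{\sqrt{1-p_k}},\,n^{1/3}\Big\}.\tag{1.2}$$
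The constants do not depend on $n$, $d$ or $A$. Informally, the other innovations blur $\varepsilon_k$ with bandwidth $\sqrt{1-p_k}$, and the squared errors contributed by different innovations add up.

We then pass to autoregressions, where the innovations are not observed and $\varrho$ is unknown. For the AR(1) model the rate is
$$\min\big\{(n|\varrho|)^{-1/2},\,n^{-1/3}\big\}+\big(n(1-|\varrho|)\big)^{-1/2},\tag{1.3}$$
truncated at one, uniformly in $-1<\varrho<1$. For an autoregression on a regular graph of bounded degree, with $|\varrho|$ bounded away from zero and one, the joint stationary density of all nodes is estimable at the rate $n^{-1/2}$, however many nodes there are. To our knowledge these are the first minimax rates for convolution estimators that are uniform in the coefficients and in the dimension. They concern orders of magnitude rather than efficiency constants, and our conditions on the tails and the shape of $f$ are stronger than those of [17].

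The upper bound rests on Theorem 2.3, which is proved by integrating by parts along the null space of $A$. That scores of linear images are conditional expectations is classical; see [19]. The freedom to choose a vector field along the fibers of a projection was used for the Fisher information of marginals in [3] and [1]. We choose the field so that a sum of scores becomes a degenerate quadratic form, whose variance involves only the leverages. The weighted norms that appear are familiar from bounds on Wasserstein distances [10, 4].

## 2. Results

For an absolutely continuous density $f$ let $\ell_f=-f'/f$ and $J_f=\int\ell_f^2f$. Fix $J>\pi^2$ and $L>1$, and let $\mathcal F$ be the set of densities with the following properties.

(A1) The Fisher information satisfies $J_f\le J$.

(A2) There is a unimodal function $u$ with $u\le f\le Lu$.

(A3) The density $f$ has mean zero and vanishes outside $[-1,1]$.

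The number $\pi^2$ is the smallest Fisher information of a density on $[-1,1]$. Condition (A2) permits any number of modes and only limits the depth of the valleys between them. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $J$ and $L$. We write $H(g,h)=\|\sqrt g-\sqrt h\|_2$ for the Hellinger distance, so that $\|g-h\|_1\le2H(g,h)$.

Given a sample $\varepsilon_1,\dots,\varepsilon_n$ from $f$ with $n\ge2$, we use
$$\hat f(x)=\frac1n\sum_{i=1}^nK_b(x-\varepsilon_i),\qquad b=n^{-1/3},\tag{2.1}$$
where $K_b(x)=K(x/b)/b$ and $K(x)=e^{-x}/(1+e^{-x})^2$. As in [13], the logistic kernel is chosen for its bounded score. The estimator of $g_{A,f}$ is $g_{A,\hat f}$, the density of $Y$ under a smoothed and centered bootstrap. The estimator $\hat f$ involves none of $A$, $J$ and $L$.

**Theorem 2.1.** *For all $n\ge2$, $d\ge1$ and $A$,*
$$\sup_{f\in\mathcal F}E\,H(g_{A,\hat f},g_{A,f})\le C\psi_n(A).$$
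*If (A3) is replaced by $\int e^{\alpha|x|}f(x)\,dx\le2$ for some $\alpha>0$, the bound holds with $C(\log n)^2\psi_n(A)$, where $C$ also depends on $\alpha$.*

**Theorem 2.2.** *For all $n\ge2$, $d\ge1$ and $A$, and every estimator $\tilde g$ based on $\varepsilon_1,\dots,\varepsilon_n$,*
$$\sup_{f\in\mathcal F}\Pr\big(\|\tilde g-g_{A,f}\|_1\ge c\psi_n(A)\big)\ge c.$$
*If $d\le n$, this remains true when $\tilde g$ may also use one independent observation from $g_{A,f}$.*

The proofs are in Sections 5 and 6. Thus $\psi_n(A)$ is the order of the minimax risk over $\mathcal F$, both in $L_1$ and in Hellinger distance. If the leverages are bounded away from one, it is of order $\min\{1,(d/n)^{1/2}\}$. Since $p_k=1$ holds exactly when $\varepsilon_k$ is a linear function of $Y$, we get a dichotomy for fixed coefficients.

**Corollary 2.1.** *Fix $A$. The minimax $L_1$-risk over $\mathcal F$ is of order $n^{-1/2}$ if no innovation is a linear function of $Y$, and of order $n^{-1/3}$ otherwise.*

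For example, if $Y$ consists of $d$ consecutive values of an autoregression of exact order $p$, the rate is $n^{-1/2}$ for $d\le p$ and $n^{-1/3}$ for $d>p$.

Intermediate rates occur when $A$ varies with $n$. For $d$ consecutive values of $\varepsilon_t+\vartheta\varepsilon_{t-1}$ we have $1-p_k=\vartheta^{2k}/\sum_{j=0}^d\vartheta^{2j}$ for $k=0,\dots,d$. Hence $D_n(A)$ has order $\sum_{k=1}^d\min\{|\vartheta|^{-k},n^{1/3}\}$ for fixed $0<|\vartheta|<1$, and order $d\min\{d^{1/2},n^{1/3}\}$ for $|\vartheta|=1$.

The next result is the inequality behind Theorem 2.1. It needs neither (A2) nor (A3). For a density $f_0$ put $\|w\|_{f_0}^2=\int w^2/f_0$. We use the conventions $0/0=0$ and $\infty\cdot0=0$.

**Theorem 2.3.** *Let $f_0$ and $f_1$ be densities with finite variances and with Fisher informations at most $J_*$. Let $\sigma^2$ be the variance of $f_0$. For $0\le\lambda\le\infty$ set*
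$$\Delta(\lambda)=\inf_V\big\{\sigma^2\|f_1-f_0-V'\|_{f_0}^2+\lambda\|V\|_{f_0}^2\big\},$$
*where $V$ ranges over the locally absolutely continuous functions. Then, for every $A$,*
$$H^2(g_{A,f_0},g_{A,f_1})\le4J_*\sum_k\Delta(\lambda_k),\qquad \lambda_k=\frac{p_k}{1-p_k}.$$

The proof is in Section 4. The point is that *squared* distances add, although $g_{A,f}$ is not a product density. Exchanging one innovation at a time would only give a sum of distances.

Let $F_0$ and $F_1$ be the distribution functions of $f_0$ and $f_1$. Take $V=0$ for the at most $2d$ indices with $p_k>1/2$, and $V=F_1-F_0$ for the others. This gives
$$H^2(g_{A,f_0},g_{A,f_1})\le8J_*d\,\big(\sigma^2\|f_1-f_0\|_{f_0}^2+\|F_1-F_0\|_{f_0}^2\big).\tag{2.2}$$

We now turn to time series. Suppose we observe $X_0,\dots,X_n$, $n\ge4$, from the stationary $d$-dimensional process
$$X_t=\varrho WX_{t-1}+\varepsilon_t,\qquad t\in\mathbb Z.\tag{2.3}$$
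Here $W$ is a known matrix with operator norm one and rows $W_1,\dots,W_d$. The parameter $\varrho\in(-1,1)$ is unknown, and the coordinates of all $\varepsilon_t$ are i.i.d. with unknown density $f\in\mathcal F$. This is a basic form of the network autoregression of [20]. For $d=1$ and $W=1$ it is the AR(1) model. The stationary density is $g_{\varrho,f}=g_{A_\varrho,f}$ with $A_\varrho=(I,\varrho W,\varrho^2W^2,\dots)$.

Let $\hat\varrho$ be the least squares estimator based on $X_0,\dots,X_{\lfloor n/2\rfloor}$, replaced by zero if it is undefined or outside $(-1,1)$. Let $\hat f$ be the estimator (2.1) computed from all coordinates of the residuals $X_t-\hat\varrho WX_{t-1}$, $t>n/2$, with the number of these coordinates in place of $n$. With $|W_i|$ the Euclidean norm, put
$$\Psi_n(\varrho)^2=\min\bigg\{1,\ \frac1{nd}\sum_{i=1}^d\min\Big\{\frac1{|\varrho||W_i|},(nd)^{1/3}\Big\}+\frac1{n(1-|\varrho|)}\bigg\}.$$

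**Theorem 2.4.** *Fix $\bar\varrho<1$. Suppose that either $|\varrho|\le\bar\varrho$, or $d=1$, $W=1$ and $|\varrho|<1$. For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon,J,L,\bar\varrho$, such that*
$$\sup_{f\in\mathcal F}\Pr\nolimits_{\varrho,f}\big(H(g_{\hat\varrho,\hat f},g_{\varrho,f})>C_\epsilon\Psi_n(\varrho)\big)\le\epsilon.$$
*Conversely, there is a $c>0$, depending only on $J,L,\bar\varrho$, such that every estimator $\tilde g$ satisfies*
$$\sup_{|r-\varrho|\le|\varrho|(1-|\varrho|)/2}\ \sup_{f\in\mathcal F}\Pr\nolimits_{r,f}\big(\|\tilde g-g_{r,f}\|_1\ge c\Psi_n(\varrho)\big)\ge c.$$

The proof is in Section 7. On the neighborhood in the lower bound, $\Psi_n(r)$ is comparable to $\Psi_n(\varrho)$, so this is the local minimax rate. For the AR(1) model it has the order (1.3), truncated at one. The nonparametric rate therefore takes over at $|\varrho|\asymp n^{-1/3}$, where $\varrho$ is still easily distinguished from zero.

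If $W$ is the adjacency matrix of a $k$-regular graph divided by $k$, and $|\varrho|\le\bar\varrho$, the rate is
$$\min\big\{1,\ k^{1/4}(n|\varrho|)^{-1/2},\ d^{1/6}n^{-1/3}\big\}.$$
For bounded $k$ and $\varrho$ bounded away from zero, this has order $n^{-1/2}$ with no restriction on $d$.

## 3. Auxiliary lemmas

The first two lemmas bound Hellinger distances. The last two serve the lower bounds. A *test function* is a bounded function with a bounded continuous gradient. For a random variable $S$ we write $\|S\|_4=(ES^4)^{1/4}$, and $\|\cdot\|_{HS}$ denotes the Hilbert–Schmidt norm.

**Lemma 3.1.** *Let $Y_t$ have density $g_t$ for $0\le t\le1$. Suppose there are random variables $S_t$ such that, for every test function $\phi$, the map $t\mapsto E\phi(Y_t)$ is continuous on $[0,1]$ and has derivative $E[\phi(Y_t)S_t]$ on $(0,1)$. If $ES_t^2\le s(t)^2$ for a continuous function $s\ge0$ on $(0,1)$, then $H(g_0,g_1)\le\frac12\int_0^1s(t)\,dt$.*

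*Proof.* Let $\phi$ be a centered normal density and $q_t(y)=E\phi(y-Y_t)$. By the Cauchy–Schwarz inequality,
$$\big(\partial_t\sqrt{q_t(y)}\big)^2\le\tfrac14E[\phi(y-Y_t)S_t^2].$$
Hence $\|\partial_t\sqrt{q_t}\|_2\le s(t)/2$, and Minkowski's inequality gives the asserted bound for $H(q_0,q_1)$. Now let the covariance of $\phi$ tend to zero. □

We shall use the following fact twice. Let $s_k$, $v_k$ and $w_k$ be centered square-integrable functions of the independent variables $\varepsilon_k$. Terms with different index sets are orthogonal, so
$$E\Big(\sum_ks_k+\sum_{k\ne l}c_{kl}v_kw_l\Big)^2\le\sum_kEs_k^2+2\sum_{k\ne l}c_{kl}^2\,Ev_k^2\,Ew_l^2.\tag{3.1}$$

**Lemma 3.2.** *Let $f$ have mean $m$ and variance $\sigma^2$, and let $\kappa_f=\int(\sigma^2+(x-m)^2)\ell_f^2(x)f(x)\,dx$ be finite. Let $t\mapsto A_t$ be continuously differentiable in Hilbert–Schmidt norm, with $\Sigma_t=A_tA_t^\top$ invertible. Then*
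$$H(g_{A_0,f},g_{A_1,f})\le\kappa_f^{1/2}\int_0^1\|\Sigma_t^{-1/2}\dot A_t\|_{HS}\,dt.$$

*Proof.* We may take $m=0$. Suppose first that there are finitely many columns. The matrix $B=A_t^\top\Sigma_t^{-1}\dot A_t$ satisfies $A_tB=\dot A_t$ and $\|B\|_{HS}=\|\Sigma_t^{-1/2}\dot A_t\|_{HS}$. Integration by parts gives
$$\partial_tE\phi(A_t\varepsilon)=E[\nabla\phi(A_t\varepsilon)^\top A_tB\varepsilon]=E[\phi(A_t\varepsilon)S_t]$$
with $S_t=\sum_{k,l}B_{kl}(\ell_f(\varepsilon_k)\varepsilon_l-\mathbf 1[k=l])$. By (3.1), $ES_t^2\le2\kappa_f\|B\|_{HS}^2$, and Lemma 3.1 applies.

In general, keep the first $N$ columns and let $N\to\infty$. The truncated versions of $\Sigma_t$ converge uniformly in $t$, the laws converge weakly, and the Hellinger distance is lower semicontinuous under weak convergence. □

**Lemma 3.3.** *Let $S$ be a statistic whose means under the densities $g$ and $h$ differ by $\mu\ge0$. If $\|S-ES\|_4\le s$ under both densities, then*
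$$\|g-h\|_1\,H(g,h)\ge\tfrac29\min\{1,\mu^2/s^2\}.$$

*Proof.* Subtract from $S$ the midpoint of its two means. Two applications of the Cauchy–Schwarz inequality yield
$$\mu^2\le\|g-h\|_1\int S^2|g-h|\le\|g-h\|_1H(g,h)\Big(\int S^4(\sqrt g+\sqrt h)^2\Big)^{1/2}.$$
The last factor is at most $2(s+\mu/2)^2$. □

Let $\mathcal I=\{k:p_k\ge1/2\}$, a set with at most $2d$ elements. For $k\in\mathcal I$ and centered innovations, we reconstruct $\varepsilon_k$ from $Y$ by
$$Z_k=\frac{a_k^\top\Sigma^{-1}Y}{p_k}=\varepsilon_k+\zeta_k,\qquad \zeta_k=\sum_l\beta_{kl}\varepsilon_l,\qquad \beta_{kl}=\frac{P_{kl}}{p_k}\mathbf 1[l\ne k].$$
The error $\zeta_k$ is independent of $\varepsilon_k$. Put $w_k^2=\sum_l\beta_{kl}^2=(1-p_k)/p_k$. The variables $Z_k$ are dependent, but at frequencies below a multiple of $1/w_k$ they obey a moment inequality of the kind valid for independent variables. For a function $u$ with period one, let $|u|_4$ be its norm in $L_4[0,1]$.

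**Lemma 3.4.** *Let $f\in\mathcal F$.*

1. *The statistic $S=Y^\top\Sigma^{-1}Y$ satisfies $\|S-ES\|_4^2\le75d$.*
2. *Let $M_k$, $k\in\mathcal I$, be nonnegative integers with $M_kw_k\le1/60$. Let $u_k$ be real trigonometric polynomials with period one and degree at most $M_k$. Then $S=\sum_{k\in\mathcal I}u_k(Z_k)$ satisfies $\|S-ES\|_4^2\le C\sum_k|u_k|_4^2$.*

*Proof.* We use the inequality $\|\sum_l\xi_l\|_4^2\le3\sum_l\|\xi_l\|_4^2$ for martingale differences $\xi_l$; see [11].

In part 1 we have $S=\varepsilon^\top P\varepsilon$. The differences are $p_k(\varepsilon_k^2-E\varepsilon_k^2)+2\varepsilon_k\sum_{l<k}P_{kl}\varepsilon_l$. Their norms are at most $p_k+2\sqrt{3p_k}\le5\sqrt{p_k}$, which proves the claim.

For part 2 put $|u|^2=\sum_k|u_k|_4^2$. Let $\Gamma$ be the smallest constant such that $\|S-ES\|_4\le\Gamma|u|$ for all families with the given degree bounds. It is finite because these families form a finite-dimensional space. We bound $\Gamma$ in terms of itself.

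Since $f\le\sqrt J$ and $\zeta_k$ is independent of $\varepsilon_k$, every trigonometric polynomial $v$ with period one satisfies
$$\|v(Z_k)\|_4\le C|v|_4,\qquad |Ev'(Z_k)|=|E[v(Z_k)\ell_f(\varepsilon_k)]|\le C|v|_4.\tag{3.2}$$
Bernstein's inequality in $L_4$ states that $|v'|_4\le2\pi M|v|_4$ if $v$ has degree at most $M$; see [21], Chapter X. Thus
$$w_k^r|u_k^{(r)}|_4\le(\pi/30)^r|u_k|_4,\qquad r\ge0.\tag{3.3}$$

Obtain $S^{(l)}$ from $S$ by replacing $\varepsilon_l$ with an independent copy. The $l$-th martingale difference of $S$ has norm at most $\|S-S^{(l)}\|_4$. If $l\in\mathcal I$, the summand $k=l$ contributes at most $C|u_l|_4$ to this norm. We expand the other summands in powers of the change in $\varepsilon_l$, which is at most 2 in absolute value. Minkowski's inequality gives
$$\|S-ES\|_4\le C|u|+\sqrt3\sum_{r\ge1}\frac{2^r}{r!}\Big(\sum_l\|T_{lr}\|_4^2\Big)^{1/2},\qquad T_{lr}=\sum_{k\in\mathcal I}\beta_{kl}^ru_k^{(r)}(Z_k).\tag{3.4}$$
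Each $T_{lr}$ has the same form as $S$. By (3.3) and $\sum_l\beta_{kl}^{2r}\le w_k^{2r}$,
$$\sum_l\|T_{lr}-ET_{lr}\|_4^2\le\Gamma^2(\pi/30)^{2r}|u|^2.$$

To bound the means we use that, for real numbers $y_k$,
$$\sum_l\Big(\sum_{k\in\mathcal I}\beta_{kl}^ry_k\Big)^2\le4\sum_{k\in\mathcal I}w_k^{2r-2}y_k^2.$$
For $r=1$ this holds because $P$ minus its diagonal has operator norm at most one. For $r\ge2$ it follows from the Cauchy–Schwarz inequality and $\sum_{k\in\mathcal I}\beta_{kl}^2\le4p_l(1-p_l)\le1$. With $y_k=Eu_k^{(r)}(Z_k)$, the bounds (3.2) and (3.3) give $\sum_l(ET_{lr})^2\le C|u|^2$ for all $r$.

Now (3.4) implies
$$\Gamma\le C+\sqrt3\,(e^{\pi/15}-1)\Gamma\le C+\Gamma/2,$$
and hence $\Gamma\le2C$. □

## 4. Proof of Theorem 2.3

Assume first that $A$ has finitely many columns. Write $\delta=f_1-f_0$ and $\|\cdot\|=\|\cdot\|_{f_0}$. We may assume that the right-hand side of the assertion is finite. For each $k$ choose a decomposition $\delta=r_k+V_k'$ with $\|r_k\|$ and $\|V_k\|$ finite, and with $V_k=0$ if $p_k=1$.

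By the Cauchy–Schwarz inequality, $r_k$ and $V_k$ are integrable against $1+|x|$, and hence so is $V_k'$. It follows that $\int r_k=0$. With $\mu=\int x\delta(x)\,dx$ and $\nu_k=\int V_k$, integration by parts gives
$$|\mu+\nu_k|=\Big|\int xr_k(x)\,dx\Big|\le\sigma\|r_k\|.\tag{4.1}$$

Let the innovations have density $f_t=f_0+t\delta$, and let $Y_t=\sum_ka_k(\varepsilon_k-E\varepsilon_k)$. Fix $0<t<1$ and write $\ell=\ell_{f_t}$. We have $f_t\ge(1-t)f_0$, and $J_{f_t}\le J_*$ by convexity. The mean of $f_t$ has derivative $\mu$ in $t$. Differentiating and integrating by parts, we find for every test function $\phi$ that
$$\partial_tE\phi(Y_t)=E\Big[\phi(Y_t)\sum_kh(\varepsilon_k)\Big],\qquad h=\frac{\delta}{f_t}-\mu\ell.\tag{4.2}$$
Set
$$s_k=\frac{r_k}{f_t}-(\mu+\nu_k)\ell,\qquad v_k=\frac{V_k}{f_t}-\nu_k.$$
Both functions are centered under $f_t$, and $(h-s_k)f_t=(v_kf_t)'$. From (4.1) and the Cramér–Rao inequality $\sigma^2J_*\ge1$ we obtain
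$$Es_k^2\le\frac{4J_*\sigma^2\|r_k\|^2}{1-t},\qquad Ev_k^2\le\frac{\|V_k\|^2}{1-t}.\tag{4.3}$$

If $p_k=1$, then $h=s_k$. Suppose $p_k<1$, and let $z$ be the $k$-th column of $I-P$ divided by $1-p_k$. Then
$$Az=0,\qquad z_k=1,\qquad z_l=-\frac{P_{kl}}{1-p_k}\quad(l\ne k).$$
The function $U(x)=v_k(x_k)\prod_lf_t(x_l)$ is integrable and has integrable weak partial derivatives. As a function of the innovations, $\phi(Y_t)$ is constant in direction $z$. Its integral against the directional derivative $\partial_zU$ therefore vanishes. Since
$$\partial_zU(x)=\Big((h-s_k)(x_k)+\sum_{l\ne k}\frac{P_{kl}}{1-p_k}v_k(x_k)\ell(x_l)\Big)\prod_lf_t(x_l),$$
we can rewrite (4.2) as $\partial_tE\phi(Y_t)=E[\phi(Y_t)S_t]$ with
$$S_t=\sum_ks_k(\varepsilon_k)-\sum_{k:\,p_k<1}\ \sum_{l\ne k}\frac{P_{kl}}{1-p_k}v_k(\varepsilon_k)\ell(\varepsilon_l).$$
By (3.1), (1.1) and (4.3),
$$ES_t^2\le\sum_kEs_k^2+2J_*\sum_k\lambda_kEv_k^2\le\frac{4J_*}{1-t}\sum_k\big(\sigma^2\|r_k\|^2+\lambda_k\|V_k\|^2\big).$$
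Apply Lemma 3.1, use $\int_0^1(1-t)^{-1/2}dt=2$, and take the infimum over the $V_k$. This proves the theorem for finitely many columns.

For general $A$ keep the first $N$ columns. For large $N$ the new leverages lie between $p_k$ and $(1+o(1))p_k$, uniformly in $k\le N$. The $p_k$ that differ from one are bounded away from one, since they are summable. Hence the new values of $\lambda_k$ are at most $(1+o(1))\lambda_k$, uniformly in $k$. The function $\Delta$ is nondecreasing and satisfies $\Delta(a\lambda)\le a\Delta(\lambda)$ for $a\ge1$. The result now follows from lower semicontinuity of the Hellinger distance. □

## 5. Behavior of the plug-in kernel estimator

The logistic density is log-concave, has variance $\pi^2/3$, and satisfies
$$|K'|\le K,\qquad e^{-|x|}/4\le K(x)\le e^{-|x|}.$$
Its tail function $T(x)=1/(1+e^x)$ obeys
$$T(x)\le\min\{e^{-x},2K(x)\},\qquad T(x+y)\le2e^{-y}T(x),\qquad x,y\ge0.\tag{5.1}$$

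**Proposition 5.1.** *Let $f$ satisfy (A1) and (A2) and vanish outside $[-R,R]$, where $R\ge1$. Then*
$$EJ_{\hat f}\le2J+16R\qquad\text{and}\qquad EH(g_{A,\hat f},g_{A,f})\le CR^2\big(D_n(A)/n\big)^{1/2}.$$

*Proof.* We apply Theorem 2.3 twice with $f_0=\bar f=f*K_b$. This density has variance $\sigma^2\le5R^2$ and Fisher information at most $J$. Write $\|\cdot\|=\|\cdot\|_{\bar f}$, and let $\bar F$ be the measure with density $\bar f$. Put $\varphi(\lambda)=\min\{\lambda,\lambda^{1/2},n^{1/3}\}$. Distinguishing $p_k\le1/2$ from $p_k>1/2$ shows that
$$\sum_k\varphi(\lambda_k)\le2D_n(A).\tag{5.2}$$

*The bias.* Take $f_1=f$. The function $\tilde K(x)=\int_{|x|}^\infty T(y)\,dy$ has distributional second derivative $K$ minus the unit mass at zero. Both $\tilde K$ and $|\tilde K'|$ are bounded by $4K$. Thus $V=-b^2\tilde K_b*f'$ satisfies
$$V'=f-\bar f,\qquad |V|\le4b^2K_b*|f'|,\qquad |V'|\le4bK_b*|f'|.$$
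Since $(K_b*|f'|)^2\le\bar f\cdot K_b*(\ell_f^2f)$, we get $\|V\|^2\le16Jb^4$ and $\|f-\bar f\|^2\le16Jb^2$. Using this $V$ or the zero function, we find
$$\Delta(\lambda)\le CR^2\min\{\lambda b^4,b^2\}\le CR^2\varphi(\lambda)/n.$$
Therefore $H^2(g_{A,\bar f},g_{A,f})\le CR^2D_n(A)/n$.

*The Fisher information of $\hat f$.* Put $\delta=\hat f-\bar f$ and $e(x)=\exp(-(|x|-R)_+/b)$. Then $\int e\le4R$, and
$$E\delta(x)^2\le\frac{e(x)\bar f(x)}{nb},\qquad E\delta'(x)^2\le\frac{e(x)\bar f(x)}{nb^3}.$$
Consequently
$$E\|\delta\|^2\le4Rb^2,\qquad E\|\delta'\|^2\le4R.\tag{5.3}$$
Where $\hat f\ge\bar f/2$ we have $\hat f'^2/\hat f\le2\hat f'^2/\bar f$. Elsewhere $\hat f'^2/\hat f\le\hat f/b^2\le2\delta^2/(b^2\bar f)$. Hence $J_{\hat f}\le2\|\hat f'\|^2+2b^{-2}\|\delta\|^2$, and the first assertion follows from (5.3).

*The stochastic part.* Take $f_1=\hat f$. For an integer $1\le m\le2/b$, cut $[-R,R]$ into $m$ intervals of equal length and extend the outer ones to $\pm\infty$. Write $\delta(B)=\int_B\delta$. On each of these cells $B$ let $r=\bar f\,\delta(B)/\bar F(B)$, and set $V(x)=\int_{-\infty}^x(\delta-r)$.

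By Jensen's inequality, $nE(\int\phi\delta)^2\le\int\phi^2\bar f$ for every bounded $\phi$. The choice $\phi=\mathbf 1_B-\bar F(B)$ gives
$$E\|r\|^2=\sum_B\frac{E\delta(B)^2}{\bar F(B)}\le\frac{m-1}n.$$
A point $x\in B$ splits $B$ into a left part $B_-$ and a right part $B_+$, and
$$V(x)=\frac{\bar F(B_+)}{\bar F(B)}\delta(B)-\delta(B_+).\tag{5.4}$$
The same inequality yields
$$nEV(x)^2\le\frac{\bar F(B_-)\bar F(B_+)}{\bar F(B)}\le\min\{\bar F(B_-),\bar F(B_+)\}.$$

The convolution of a unimodal density with a log-concave density is unimodal [8]. So $\bar f$ satisfies (A2), and $\bar f\le L\bar f(x)$ on one of the two half-lines starting at $x$. By (5.1), $\bar F((y,\infty))\le2b\bar f(y)$ for $y\ge R$, and similarly on the left. For $|x|\le R$ we conclude that
$$nEV(x)^2\le L(2R/m+2b)\bar f(x)\le6LR\bar f(x)/m.$$
For $x>R$ we have $B_+=(x,\infty)$ and $B\supset(R,\infty)$. Here (5.1) gives $nE\delta(B_+)^2\le e(x)\bar F(B_+)$ and $\bar F(B_+)\le2e(x)\bar F(B)$. By (5.4),
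$$nEV(x)^2\le6e(x)\bar F(B_+)\le12b\,e(x)\bar f(x).$$
The case $x<-R$ is symmetric. Integration gives $E\|V\|^2\le CR^2/(mn)$.

For $\lambda\le b^{-2}$ use this $V$ with $m=\max\{1,\lceil\lambda^{1/2}\rceil\}$. For larger $\lambda$ use $V=0$ and (5.3). In both cases $E\Delta(\lambda)\le CR^3\varphi(\lambda)/n$. Theorem 2.3, (5.2) and the Cauchy–Schwarz inequality now give
$$\big(EH(g_{A,\bar f},g_{A,\hat f})\big)^2\le4(J+EJ_{\hat f})\sum_kE\Delta(\lambda_k)\le CR^4D_n(A)/n.$$
Together with the bias bound this proves the second assertion. □

*Proof of Theorem 2.1.* The first bound is Proposition 5.1 with $R=1$, combined with $H\le\sqrt2$.

For the second bound let constants also depend on $\alpha$. We may assume that $n$ is large. Put
$$R=1+(8/\alpha)\log n,\qquad \chi(x)=\min\{1,(R-|x|)_+\},$$
and let $f_1$ be the density proportional to $\chi^2f$.

There is a point $x_0$ with $|x_0|\le C$ and $f(x_0)\ge c$. Between $x_0$ and a mode $x_*$ of the function $u$ in (A2) we have $f\ge c/L$, so $|x_*|\le C$. Hence $\chi^2u$ is unimodal, and $f_1$ satisfies (A2). Also $J_{f_1}\le C$, so Proposition 5.1 applies to $f_1$.

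Write $f_1=(1+\eta)f$. The mass of $f$ outside $[1-R,R-1]$ is at most $2n^{-8}$, and therefore
$$\int(1+|y|)^3\eta^2(y)f(y)\,dy\le Cn^{-4}.$$
In particular, samples of size $n$ from $f$ and $f_1$ can be coupled to agree with probability at least $1-C/n$. For $x\ge x_*$ the Cauchy–Schwarz inequality and (A2) give
$$\Big(\int_x^\infty\eta f\Big)^2\le\pi Lf(x)\int_x^\infty(1+y^2)\eta^2(y)f(y)\,dy,$$
and the analogous bound holds on the left of $x_*$. Thus both squared norms in (2.2), with $f_0=f$, are at most $Cn^{-4}$. It follows that $H^2(g_{A,f},g_{A,f_1})\le Cdn^{-4}$, and the triangle inequality completes the proof. □

The next result allows us to use residuals instead of innovations.

**Proposition 5.2.** *Let $f\in\mathcal F$ and let $(\mathcal G_i)$ be a filtration. Suppose that $\varepsilon_i$ has density $f$, is $\mathcal G_i$-measurable and is independent of $\mathcal G_{i-1}$. Let $\eta_i$ be $\mathcal G_{i-1}$-measurable with $\sum_{i=1}^nE\eta_i^2\le B$. Compute $\hat f$ from $e_i=\varepsilon_i+\eta_i$, $i=1,\dots,n$. Then*
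$$H(g_{A,\hat f},g_{A,f})=O_P(\psi_n(A))\qquad\text{and}\qquad\kappa_{\hat f}=O_P(1),$$
*uniformly in all quantities other than $J$, $L$ and $B$.*

*Proof.* Given $\mathcal G_{i-1}$, the variable $e_i$ has density $q_i=f(\cdot-\eta_i)$, and $H^2(q_i,f)\le J\eta_i^2/4$. Using independent randomization, put $e_i^*=e_i$ with probability $\min\{1,4f(e_i)/q_i(e_i)\}$, and otherwise draw $e_i^*$ from $f$. The conditional probability of a new draw is
$$\pi_i=\int(q_i-4f)_+\le4H^2(q_i,f).$$
So the number $M$ of new draws has mean at most $JB$. The conditional density of $e_i^*$ is $q_i^*=\min\{q_i,4f\}+\pi_if$, and
$$\|q_i^*-f\|_f^2\le\|\min\{q_i,4f\}-f\|_f^2\le9H^2(q_i,f).$$

By the chain rule and convexity, the law $Q^*$ of $(e_1^*,\dots,e_n^*)$ has Kullback–Leibler divergence at most $9JB/4$ from the law $Q$ of an i.i.d. sample from $f$. Hence every event $\mathcal E$ satisfies
$$Q^*(\mathcal E)\le\frac{9JB/4+\log2}{\log(1/Q(\mathcal E))}.$$
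For the estimator $\hat f^*$ based on the $e_i^*$, Proposition 5.1 therefore gives
$$H(g_{A,\hat f^*},g_{A,f})=O_P(\psi_n(A)),\qquad J_{\hat f^*}=O_P(1).$$

It remains to compare $\hat f$ with $\hat f^*$. Along the segment between them the score is bounded by $1/b$. Differentiating the Fisher information along this segment gives
$$|J_{\hat f}-J_{\hat f^*}|\le2b^{-1}\|(\hat f-\hat f^*)'\|_1+b^{-2}\|\hat f-\hat f^*\|_1\le\frac{6M}{nb^2}.$$
Thus $J_{\hat f}=O_P(1)$. All $e_i$ and $e_i^*$ lie in $[-R,R]$ with $R=1+\max_i|\eta_i|=O_P(1)$. For $|x|>R+1$ we have $\hat f'^2(x)/\hat f(x)\le b^{-3}e^{-(|x|-R)/b}$. These facts imply $\kappa_{\hat f}=O_P(1)$.

Finally, put
$$f_0=\Big(1-\frac1n\Big)\frac{\hat f+\hat f^*}2+\frac Kn,$$
and let $f_1$ be either $\hat f$ or $\hat f^*$. Then $|f_1-f_0|\le3f_0$ and $f_0(x)\ge e^{-|x|}/(4n)$. Moreover,
$$\|f_1-f_0\|_1\le\frac{M+2}n,\qquad |F_1(x)-F_0(x)|\le\frac{M+2}n\,e^{R-|x|}.$$
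So both squared norms in (2.2) are $O_P(1/n)$. The variance and the Fisher information of $f_0$ are $O_P(1)$. Hence $H(g_{A,\hat f},g_{A,\hat f^*})=O_P((d/n)^{1/2})$. This suffices because $d\le D_n(A)$ and $H\le\sqrt2$. □

## 6. Proof of Theorem 2.2

We use a hypercube of densities, as in [2]. Let $f_*(x)=\cos^2(\pi x/2)\mathbf 1[|x|\le1]$. This density has Fisher information $\pi^2$. Since $f_*(x)+f_*(x-1)=1$ on $[0,1]$, we have $\int vf_*=\int_0^1v$ for every bounded $v$ with period one.

For an integer $1\le M\le n^{1/3}$, signs $\omega\in\{-1,1\}^M$ and a constant $0<\theta\le1/2$, put
$$f_\omega=(1+h_\omega)f_*,\qquad h_\omega(x)=\frac\theta{\sqrt n}\sum_{m=1}^M\omega_m\cos(2\pi mx).$$
Then $|h_\omega|\le\theta$ and $\int(h_\omega')^2f_*\le2\pi^2\theta^2$. Thus $f_\omega$ is a symmetric density with
$$J_{f_\omega}^{1/2}\le\pi(1+\theta)^{1/2}+\sqrt2\,\pi\theta(1-\theta)^{-1/2}.$$
It belongs to $\mathcal F$ if $\theta$ is small enough in terms of $J$ and $L$. Write $g_\omega=g_{A,f_\omega}$.

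If $\omega$ and $\omega'$ differ in one sign, then $\|f_{\omega'}-f_\omega\|_{f_\omega}^2\le4\theta^2/n$. The squared Hellinger distance between the laws of the two samples is therefore at most $4\theta^2$.

For $f_0,f_1\in\mathcal F$, the Cauchy–Schwarz inequality and (A2) give $(F_1-F_0)^2\le2Lf_0\|f_1-f_0\|_{f_0}^2$. So (2.2) shows that an additional observation from $g_\omega$ adds at most $Cd\theta^2/n$ to that squared distance. In both settings of the theorem we can thus fix $\theta$, depending only on $J$ and $L$, so that the laws of the data at neighboring vertices are within $1/2$ in total variation.

Draw $\omega$ uniformly, draw the data under $f_\omega$, and then draw $\omega'$ from the posterior distribution. The pairs $(\omega,\text{data})$ and $(\omega',\text{data})$ have the same law. Theorem 2.1 and the triangle inequality yield
$$EH(g_\omega,g_{\omega'})\le C\psi_n(A).\tag{6.1}$$
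Each $\omega'_m$ is a randomized test for $\omega_m$, so
$$\Pr(\omega_m\ne\omega_m')\ge1/4.\tag{6.2}$$
It suffices to prove
$$\Pr\big(\|g_\omega-g_{\omega'}\|_1\ge c\psi_n(A)\big)\ge c.\tag{6.3}$$
Indeed, on this event every estimator is at distance at least $c\psi_n(A)/2$ from $g_\omega$ or from $g_{\omega'}$, and these two distances have the same law.

Recall $\mathcal I$, $Z_k$, $\zeta_k$ and $w_k$ from Section 3. Set
$$M_k=\big\lfloor\min\{1/(60w_k),\,n^{1/3}\}\big\rfloor,\qquad D=\sum_{k\in\mathcal I}M_k.$$
For $k\in\mathcal I$ we have $(1-p_k)^{-1/2}\le\sqrt2/w_k$. Since $\mathcal I$ has at most $2d$ elements, it follows that $D_n(A)\le C\max\{d,D\}$.

*The case $D\le d$.* Take $M=1$ and $S=Y^\top\Sigma^{-1}Y$. The mean of $S$ is $d$ times the innovation variance, and
$$\int x^2\cos(2\pi x)f_*(x)\,dx=-\frac{11}{18\pi^2}.$$
If $\omega\ne\omega'$, the means of $S$ under $g_\omega$ and $g_{\omega'}$ thus differ by at least $cd/\sqrt n$. Lemmas 3.3 and 3.4 then give
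$$\|g_\omega-g_{\omega'}\|_1H(g_\omega,g_{\omega'})\ge c\psi_n(A)^2.\tag{6.4}$$
By (6.2), this holds with probability at least $1/4$.

*The case $D>d$.* Take $M=\lfloor n^{1/3}\rfloor$. For $k\in\mathcal I$ and $1\le m\le M_k$, symmetry and independence give, under $f_\omega$,
$$E\cos(2\pi mZ_k)=\frac{\theta\omega_m}{2\sqrt n}\,E\cos(2\pi m\zeta_k).$$
The last expectation is at least $1-2\pi^2m^2w_k^2\ge1/2$. For given $\omega$ and $\omega'$ let
$$S=\sum_{k\in\mathcal I}u_k(Z_k),\qquad u_k(x)=\sum_{m=1}^{M_k}(\omega_m-\omega_m')\cos(2\pi mx).$$
This is a function of $Y$. Its means under $g_\omega$ and $g_{\omega'}$ differ by at least $\theta N/\sqrt n$, where
$$N=\sum_{k\in\mathcal I}\sum_{m=1}^{M_k}\mathbf 1[\omega_m\ne\omega_m'].$$
We have $N\le D$, and $EN\ge D/4$ by (6.2). Hence $N\ge D/8$ with probability at least $1/8$.

Both $\omega$ and $\omega'$ are uniformly distributed, and $E(\sum_m\omega_mc_m)^4\le3(\sum_mc_m^2)^2$ for real $c_m$. Therefore $E|u_k|_4^2\le7M_k$. By Markov's inequality, with probability at least $1/16$ we have both $N\ge D/8$ and $\sum_k|u_k|_4^2\le112D$. On this event Lemma 3.4 allows us to apply Lemma 3.3 with $\mu^2/s^2\ge cD/n$. So (6.4) holds with probability at least $1/16$.

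In both cases, (6.1) and Markov's inequality show that $H(g_\omega,g_{\omega'})\le C\psi_n(A)$ outside an event of probability at most $1/32$. Together with (6.4) this proves (6.3). □

## 7. Proof of Theorem 2.4

In this section constants may also depend on $\bar\varrho$. Write $q=1-|\varrho|$, $\Phi=\varrho W$, $\Sigma_r=A_rA_r^\top$ and $\Sigma=\Sigma_\varrho$. Then $\Sigma=I+\Phi\Sigma\Phi^\top$.

*The leverages.* For $k\ge1$ we have $\Sigma\ge I+\Phi^k(\Phi^k)^\top$, and hence $(\Phi^k)^\top\Sigma^{-1}\Phi^k\le I/2$. So only the first $d$ columns of $A_\varrho$ can have leverage above $1/2$. Their leverages are $p_i=(\Sigma^{-1})_{ii}$, and
$$\tfrac12\Phi\Phi^\top\le I-(I+\Phi\Phi^\top)^{-1}\le I-\Sigma^{-1}\le\Sigma-I\le\frac{\Phi\Phi^\top}{1-\varrho^2}.$$
Thus $1-p_i\asymp\varrho^2|W_i|^2$ if $|\varrho|\le\bar\varrho$. In the AR(1) case $1-p_1=\varrho^2$. Columns with leverage at most $1/2$ contribute at most $\sqrt2\,d$ to $D_{nd}(A_\varrho)$, which is itself at least $d$. In both cases we obtain
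$$D_{nd}(A_\varrho)\asymp\sum_{i=1}^d\min\Big\{\frac1{|\varrho||W_i|},(nd)^{1/3}\Big\},$$
and consequently
$$\Psi_n(\varrho)\asymp\psi_{nd}(A_\varrho)+\min\{1,(nq)^{-1/2}\}.\tag{7.1}$$

*The upper bound.* Put $\tau=\operatorname{tr}(W\Sigma W^\top)$. Then $\tau\ge\|W\|_{HS}^2\ge1$, and $\tau=1/(1-\varrho^2)$ in the AR(1) case. In both cases $\tau q\ge c$. We also have
$$\|\Sigma_r^{-1/2}\dot A_r\|_{HS}^2\le C\tau/q,\qquad |r-\varrho|\le q/2.\tag{7.2}$$
Indeed, for $|\varrho|\le\bar\varrho$ the left-hand side is at most $\sum_kk^2r^{2k-2}\|W\|_{HS}^2$. In the AR(1) case it equals $(1+r^2)/(1-r^2)^2$.

If $nq$ is bounded by a constant depending on $\epsilon$, the assertion is trivial by (7.1). We may therefore assume that $nq$ exceeds any such constant. Let $n_1=\lfloor n/2\rfloor$, and let $\sigma^2\in[1/J,1]$ be the innovation variance. The error of the least squares estimator is $U/Q$ with
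$$U=\sum_{t=1}^{n_1}\varepsilon_t^\top WX_{t-1},\qquad Q=\sum_{t=1}^{n_1}|WX_{t-1}|^2.$$
Here $EU^2=n_1\sigma^4\tau$ and $EQ=n_1\sigma^2\tau$. The variable $Q$ is a nonnegative quadratic form in the innovations. Its matrix has trace $n_1\tau$ and operator norm at most $q^{-2}$, so $\operatorname{Var}Q\le2n_1\tau/q^2$. It follows that $\Pr(Q<EQ/2)\le C/(nq)$.

Hence there is a $B$, depending on $\epsilon$, such that $|U/Q|^2\le B/(n\tau)$ with probability at least $1-\epsilon/2$. For large $nq$ we have $B/(n\tau)\le q^2/4$, and then the least squares estimator is not replaced by zero on this event. So the event
$$\mathcal E=\{|\hat\varrho-\varrho|^2\le B/(n\tau)\}$$
has probability at least $1-\epsilon/2$.

Order the pairs $(t,i)$ with $n_1<t\le n$ lexicographically, and put
$$\eta_{ti}=\mathbf 1_{\mathcal E}\,(\varrho-\hat\varrho)(WX_{t-1})_i.$$
These variables are predictable and satisfy $\sum E\eta_{ti}^2\le B$. On $\mathcal E$ the residuals are $\varepsilon_{ti}+\eta_{ti}$, and their number lies between $nd/2$ and $nd$. Proposition 5.2 gives, on $\mathcal E$,
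$$H(g_{\varrho,\hat f},g_{\varrho,f})=O_P(\psi_{nd}(A_\varrho)),\qquad\kappa_{\hat f}=O_P(1).$$
By Lemma 3.2 and (7.2), again on $\mathcal E$,
$$H(g_{\hat\varrho,\hat f},g_{\varrho,\hat f})\le C\kappa_{\hat f}^{1/2}|\hat\varrho-\varrho|(\tau/q)^{1/2}=O_P((nq)^{-1/2}).$$
These bounds are uniform, and (7.1) yields the first assertion.

*The lower bound.* If $\varrho$ is known, the data are equivalent to $nd$ observations from $f$ and the independent observation $X_0$ from $g_{\varrho,f}$. Theorem 2.2 gives the lower bound $c\psi_{nd}(A_\varrho)$. Since $\psi_{nd}(A_\varrho)\ge n^{-1/2}$, this suffices by (7.1) whenever $q$ is bounded away from zero.

It remains to obtain the lower bound $c\min\{1,(nq)^{-1/2}\}$ in the AR(1) case with $|\varrho|\ge1/2$. Take $f=f_*$ from Section 6. Let $r$ have the sign of $\varrho$ and absolute value $|\varrho|-\eta$, where
$$\eta=\theta q\min\{1,(nq)^{-1/2}\},\qquad 0<\theta\le1/4.$$
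This $r$ lies in the neighborhood specified in the theorem.

We first apply Lemma 3.2 to the coefficient matrix of the vector $(X_0,\dots,X_n)$. Under the parameter $s$, this vector is whitened by passing to $(1-s^2)^{1/2}X_0$ and $X_t-sX_{t-1}$, $t=1,\dots,n$. The derivatives with respect to $s$ satisfy $\dot X_t-s\dot X_{t-1}=X_{t-1}$. The squared Hilbert–Schmidt norm in the lemma is therefore
$$\frac{1+s^2}{(1-s^2)^2}+\frac n{1-s^2}\le\frac2{q^2}+\frac nq,\qquad |s|\le|\varrho|.$$
So the laws of the data under $\varrho$ and $r$ have Hellinger distance at most $C\theta$. Fix $\theta$ so that this is at most $1/2$.

Lemma 3.2 and (7.2) also give $H(g_{\varrho,f},g_{r,f})\le C\eta/q$. The means of $X_0^2$ under the two parameters differ by
$$\frac{\sigma^2}{1-\varrho^2}-\frac{\sigma^2}{1-r^2}\ge\frac{c\eta}{q^2}.$$
By part 1 of Lemma 3.4, $\|X_0^2-EX_0^2\|_4\le C/q$ under both. Lemma 3.3 now yields
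$$\|g_{\varrho,f}-g_{r,f}\|_1\ge c\eta/q\ge c\min\{1,(nq)^{-1/2}\}.$$
The two laws of the data are within $1/2$ in total variation. Under one of them, every estimator therefore errs by at least half of this distance with probability at least $1/4$. This completes the proof. □
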